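# A Quadratic Query Threshold for Noisy Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhawalkar, Cai, Feng, Liaw and Lin showed that a non-negative submodular function on $n$ elements can be maximized within a factor $1/2-\varepsilon$ using a value oracle with persistent multiplicative noise. Their reduction makes $O(n^4/\varepsilon^2)$ queries. We study how far this can be improved.

Our lower bounds hold whenever the logarithm of the noise has finite Fisher information. This includes exponential noise and some bounded noise of arbitrarily small range. Beating the ratio $1/4$ of a random set by a constant takes $\Omega(n^2)$ queries. For small $\varepsilon$, the ratio $1/2-\varepsilon$ takes $\Omega(n^2\log\min\{1/\varepsilon,n\})$ queries.

Conversely, for sub-exponential noise and $\varepsilon\ge C\log n/n$, we reach $1/2-\varepsilon$ with $O(n^2/\varepsilon^2)$ queries and failure probability at most $e^{-\varepsilon n}$. Under both assumptions on the noise, every fixed ratio strictly between $1/4$ and $1/2$ therefore costs $\Theta(n^2)$ queries.

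We also consider an adversarial additive oracle error $\Delta$. With polynomially many queries, the smallest additive loss from the ratio $1/2$ lies between $\Omega(\Delta\sqrt{n/\log n})$ and $O(\Delta\sqrt n)$. The previous bound was $O(\Delta n)$.

## 1 Introduction

In unconstrained submodular maximization, we are given a non-negative submodular function $f$ on a ground set $N$ of size $n$, and we seek a set of value close to $M=\max_S f(S)$. Maximum cut in graphs and in digraphs are special cases.

With an exact value oracle, the problem is well understood. A uniformly random set has expected value at least $M/4$, and any constant ratio above $1/2$ needs exponentially many queries [7]. The double greedy algorithm [4] makes $O(n)$ queries and has expected value at least
$$V=\frac M2+\frac{f(\emptyset)+f(N)}4. \tag{1}$$

Hassidim and Singer [10] introduced a model in which the oracle multiplies each value by an independent random factor. The factor is drawn once per set, so repeating a query does not help. After work on monotone functions [10, 12], Bhawalkar et al. [3] obtained the first guarantees for non-monotone functions.

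They show that double greedy loses only $O(n\Delta)$ when every value is off by at most $\Delta$. They then simulate such an oracle by averaging noisy values of nearby sets. Taking $\Delta=\varepsilon M/n$ in their Theorem 3.4 costs $O(n^3/\varepsilon^2)$ noisy queries per simulated value. The result is a $(1/2-\varepsilon)$-approximation in expectation with $O(n^4/\varepsilon^2)$ queries. They leave open whether a high-probability guarantee is possible.

**Main question.** Noise thus leaves the approximation ratio essentially unchanged, but the number of queries grows from linear to quartic. Some of this growth could be due to the reduction, and some to the use of double greedy.

> *How many extra queries does noise force on every algorithm, and how robust can a $1/2$-approximation be?*

**Our contributions.** We show that the threshold is $n^2$. Our lower bounds assume *regular* noise and our noisy algorithm assumes sub-exponential noise. Both notions are defined in Section 2. Table 1 summarizes the results.

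* With $o(n^2)$ queries, no algorithm improves on a random set by a constant. So any conversion of double greedy to the noisy model must multiply its query count by $\Omega(n)$.
* With $O(n^2)$ queries, the ratio stays bounded away from $1/2$. A loss of $n^{-\Omega(1)}$, which [3] achieves, needs $\Omega(n^2\log n)$ queries.
* Every fixed ratio below $1/2$ is reachable with $O(n^2)$ queries and exponentially small failure probability. This answers the high-probability question of [3] in the unconstrained case.
* The robustness bound $O(n\Delta)$ improves to $O(\sqrt n\,\Delta)$. For polynomially many queries, this is optimal up to a factor $O(\sqrt{\log n})$.

| Goal | Upper bound from [3] | Our lower bound | Our upper bound |
|---|---|---|---|
| Queries for a fixed ratio in $(\frac14,\frac12)$ | $O(n^4)$ | $\Omega(n^2)$, Thm 4.1 | $O(n^2)$, Thm 5.1 |
| Queries for ratio $\frac12-\varepsilon$ | $O(n^4/\varepsilon^2)$ | $\Omega(n^2\log\frac1\varepsilon)$, Thm 4.2 | $O(n^2/\varepsilon^2)$, Thm 5.1 |
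| Queries for value $V-\varepsilon M$, allowing $f(\emptyset)>0$ | not stated | $\Omega(n^2/\varepsilon^2)$, Thm 4.3 | $O(n^2/\varepsilon^2)$, Thm 5.1 |
| Loss from ratio $\frac12$ under error $\Delta$, with polynomially many queries | $O(n\Delta)$ | $\Omega(\sqrt{n/\log n}\,\Delta)$, Thm 4.4 | $O(\sqrt n\,\Delta)$, Thm 5.2 |

*Table 1: Summary of results. In the first three rows the noise distribution is fixed, regular and sub-exponential, and $C\log n/n\le\varepsilon\le c$. The bound of [3] needs $\varepsilon=\Omega(\log^2n/n)$.*

The three query lower bounds follow from one theorem, which limits how quickly queries can become correlated with a hidden set. The algorithm uses each noisy value to update all $n$ coordinates. It then chooses its output with a new surrogate function that never overestimates a non-monotone $f$.

**Other related works.** For exact oracles, Li et al. [13] show that beating $1/4$ takes $\Omega(n/\log n)$ queries. We know of no earlier superlinear lower bound for a ratio below $1/2$ in the noisy model. When noise is resampled at each query, averaging inside double greedy, as in Fourati et al. [9], takes $\tilde O(n^3/\varepsilon^2)$ queries.

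Our lower bounds use hidden bipartite cuts, as in Feige et al. [7]. They flip one hidden coordinate at a time, following Assouad [2]; Shamir [15] uses this method to obtain quadratic bounds in derivative-free convex optimization. Deriving a logarithmic factor from the growth rate of an overlap is inspired by the PCA lower bound of Simchowitz et al. [16]. Ene and Nguyen [6] prove that $\Theta(\log(1/\varepsilon))$ worst-case *rounds* of exact queries are necessary and sufficient for $1/2-\varepsilon$. This does not imply Theorem 4.2, which allows unlimited adaptivity.

Our algorithm relies on the three-line inequality of Ene and Nguyen [6], who report that Quinn and Aggarwal found it independently. Roughgarden and Wang [14] use a related inequality for the online problem.

For adversarial errors, hardness at relative error near $n^{-1/2}$ is known under a cardinality constraint [10, 11]. Theorem 4.4 adapts that argument, and the main new point is that it can nearly be matched. For matroids of rank $r$, Aggarwal [1] obtains loss $O(r\Delta)$ at ratios approaching $1/e$ and, for monotone functions, $1-1/e$.

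## 2 Preliminaries

**Submodular set function.** Throughout, $n\ge2$ and $f:2^N\to\mathbb R_{\ge0}$ satisfies $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. We fix a maximizer $O^*$, so $M=f(O^*)$ and $M/2\le V\le M$. We allow $f(\emptyset)>0$, but all our hard instances except those of Theorem 4.3 have $f(\emptyset)=0$.

For $x\in[0,1]^N$, we write $R\sim x$ when $R$ contains each $i$ independently with probability $x_i$. The multilinear extension is $F(x)=\mathbb E_{R\sim x}f(R)$. Its gradient is coordinatewise non-increasing, and $F$ is concave along non-negative directions [5].

**Noisy value oracle.** As in [3], a query $S$ returns $\tilde f(S)=\xi_Sf(S)$. The multipliers $\xi_S\ge0$ are drawn once, independently, from a distribution $\mathcal D$ with mean $1$. Algorithms may be adaptive and randomized. Query bounds are worst-case, and ratios are in expectation unless stated otherwise.

Our algorithm assumes, as [3] does, that $\mathcal D$ is sub-exponential with known parameters. These parameters determine a constant $\Lambda\ge1$ such that
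$$\mathbb E\big[(1+\xi^4)e^{\xi/\Lambda}\big]\le\Lambda. \tag{2}$$

For the lower bounds, let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance.

**Definition 2.1.** The distribution $\mathcal D$ is *$\sigma$-regular* if $d_H(a\xi,b\xi)\le|\ln(a/b)|/\sigma$ for all $a,b>0$, where $\xi\sim\mathcal D$.

Suppose $\ln\xi$ has a density $\phi$, with $\sqrt\phi$ absolutely continuous and finite Fisher information $J=4\int((\sqrt\phi)')^2$. Translating $\sqrt\phi$ by $\delta$ moves it by at most $|\delta|\sqrt J/2$ in $L^2$, so $\mathcal D$ is $(2/\sqrt J)$-regular. Here are two sub-exponential examples.

* The Gamma distribution with mean $1$ and variance $\sigma^2$ has $J=1/\sigma^2$. The case $\sigma=1$ is exponential noise.
* The density $\phi$ may be a single arch of $\cos^2$, rescaled to an arbitrarily short interval. Then $\xi$ is always arbitrarily close to $1$.

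By the second example, any algorithm that handles all sub-exponential distributions with given positive parameters must handle a regular one. Our lower bounds hold even if the algorithm knows $\mathcal D$.

**Robustness.** A *$\Delta$-approximate oracle* is a function $\hat f$ with $|\hat f(S)-f(S)|\le\Delta$ for all $S$. Following [3, Definition 3.1], an algorithm is a *$\beta(\Delta)$-robust $\alpha$-approximation* if its output satisfies $\mathbb Ef(\mathrm{ALG})\ge\alpha M-\beta(\Delta)$ for every $f$ and every such oracle.

## 3 A General Lower Bound Under Noise

This section proves the statement behind all three query lower bounds.

**Theorem 3.1 (Informal).** *Assume regular noise. Suppose that a query is sensitive to a hidden set mainly to the extent that it is already correlated with that set. Then each batch of $n^2$ queries increases the achievable correlation by at most a constant factor and a small additive term.*

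The formal version is Theorem 3.3.

### 3.1 Hidden Sets and Overlap

Let $h=\lfloor n/2\rfloor$, and arrange the elements in $h$ pairs $\{(j,+1),(j,-1)\}$. If $n$ is odd, all functions and quantities below ignore the remaining element. A sign vector $s\in\{\pm1\}^h$ determines the hidden set $O_s=\{(j,s_j):j\in[h]\}$. Let $s^j$ be $s$ with its $j$th sign flipped.

For a set $S$, define
$$u=\frac{|S\cap O_s|}h,\qquad v=\frac{|S\setminus O_s|}h,\qquad z=\frac{u+v}2,\qquad \zeta=z(1-z),\qquad m=u-v.$$
Let $y_j=\mathbf 1[(j,+1)\in S]-\mathbf 1[(j,-1)\in S]$, so that $m=\langle s,y\rangle/h$. Pair $j$ is *split* if $y_j\ne0$. The fraction of split pairs is $\rho=\|y\|^2/h$.

The *overlap* of $S$ with $s$ is
$$Q_s(S)=\frac{m^2}\rho=\frac1h\Big\langle s,\frac y{\|y\|}\Big\rangle^2,$$
with $Q_s(S)=0$ when $\rho=0$. Dividing by $\rho$ matters because the noise is multiplicative: very small and very large sets can have small values, and hence little noise.

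Our instances are built from the directed cut function $c_s(S)=u(1-v)$ and its reverse $c_{-s}(S)=v(1-u)$.

**Claim 3.2.**

1. *The quantities $z,\zeta,\rho$ do not depend on $s$. Moreover, $\rho\le4\zeta$ and $m^2\le Q_s$.*
2. *Replacing $s$ by $s^j$ changes $m$ by $\pm2/h$ if pair $j$ is split, and leaves it unchanged otherwise.*
3. *$c_s=\zeta+m/2+m^2/4$. Moreover, $|c_s-\zeta|\le|m|$ and $c_s\le\min\{(1+m)^2/4,\,4\zeta\}$.*

*Proof.* A split pair has one element in $S$ and one outside, so $\rho\le2\min\{z,1-z\}\le4\zeta$. The bound $c_s\le4\zeta$ follows from $u\le2z$ and $1-v\le2(1-z)$. The rest follows from $u=z+m/2$, $v=z-m/2$, $\zeta\le1/4$ and $|m|\le\rho\le1$. ∎

### 3.2 The Growth Theorem

**Theorem 3.3.** *Let $\mathcal D$ be $\sigma$-regular. Let $(f_s)$ be non-negative set functions and let $\kappa_0,\kappa_1\ge0$. Suppose that, for all $s$ and $S$,*
$$\sum_{j=1}^h\ln^2\frac{f_s(S)}{f_{s^j}(S)}\le\frac{\kappa_0+\kappa_1Q_s(S)}h, \tag{3}$$
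*where $\ln(0/0)=0$. Draw $s$ uniformly and run any algorithm that makes at most $q$ noisy queries to $f_s$. Then*
$$\mathbb E\,Q_s(\mathrm{ALG})\le\Big(\frac3h+\kappa_0\tau\Big)e^{\kappa_1\tau},\qquad\text{where }\tau=\frac{8q}{\sigma^2h^2}.$$

### 3.3 Proof of Theorem 3.3

Assouad's method usually bounds the first moment of a correlation. The information gained in (3) depends on the second moment, so we need the following version.

**Lemma 3.4 (Overlap lemma).** *Let $s$ be uniform, and let an observation have law $P_s$. Put $I=\sum_j\mathbb E_s\,d_H^2(P_s,P_{s^j})$. If $w\in\mathbb R^h$ is a function of the observation with $\|w\|\le1$, then $\mathbb E\langle s,w\rangle^2\le3+2I$.*

*Proof of Theorem 3.3.* By conditioning on its random bits, we may assume that the algorithm is deterministic. By persistence, we may assume that it never repeats a query. Given $s$ and the history, the answer to the $k$th query $S_k$ then has the law of $f_s(S_k)\xi$. If the algorithm stops early, we pad it with steps that have $S_k=\emptyset$ and return nothing.

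Let $S_{q+1}=\mathrm{ALG}$ and $\bar Q_k=\mathbb EQ_s(S_k)$. Let $I_t$ be the quantity in Lemma 3.4 when the observation consists of the first $t$ answers.

Apply Lemma A.1 to the laws under $s$ and $s^j$, and average over $s$. The two expectations in that lemma contribute equally, by symmetry. Regularity and (3) give
$$I_t\le4\sum_{k\le t}\mathbb E\sum_jd_H^2\big(f_s(S_k)\xi,\,f_{s^j}(S_k)\xi\big)\le\frac4{\sigma^2h}\sum_{k\le t}(\kappa_0+\kappa_1\bar Q_k).$$
The first $t$ answers determine $S_{t+1}$. So for $0\le t\le q$, Lemma 3.4 gives
$$\bar Q_{t+1}\le\frac{3+2I_t}h\le\frac3h+\kappa_0\tau+\frac{8\kappa_1}{\sigma^2h^2}\sum_{k\le t}\bar Q_k.$$
By induction, $\bar Q_{t+1}\le(3/h+\kappa_0\tau)\big(1+8\kappa_1/(\sigma^2h^2)\big)^t$. Taking $t=q$ proves the theorem. ∎

*Proof of Lemma 3.4.* Let $G=\langle s,w\rangle$ and $\psi_j=w_j(G-s_jw_j)$. Then
$$\mathbb EG^2=\mathbb E\|w\|^2+\sum_j\mathbb E[s_j\psi_j].$$
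As a function of the observation, $\psi_j$ is the same for $s$ and for $s^j$. Therefore
$$\mathbb E[s_j\psi_j]=\frac12\,\mathbb E_s\Big[s_j\int\psi_j\,(dP_s-dP_{s^j})\Big].$$
For any laws $P$ and $P'$, factoring $dP-dP'$ as a difference of squares gives
$$\Big|\int\psi\,(dP-dP')\Big|\le d_H(P,P')\sqrt{2\mathbb E_P\psi^2+2\mathbb E_{P'}\psi^2}.$$
Cauchy–Schwarz over $s$ and $j$ now yields
$$\sum_j\mathbb E[s_j\psi_j]\le\Big(I\cdot\mathbb E\sum_j\psi_j^2\Big)^{1/2}.$$
Since $\sum_j\psi_j^2\le\max_j(G-s_jw_j)^2\le2G^2+2$, we obtain
$$\mathbb EG^2\le1+\sqrt{2I(\mathbb EG^2+1)}\le1+I+\tfrac12(\mathbb EG^2+1).$$
Rearranging proves the lemma. ∎

## 4 Lower Bounds Under Specific Settings

In this section, $c$ and $C$ denote positive absolute constants, and $\tau$ is as in Theorem 3.3. Thus $q=\Theta(\tau\sigma^2n^2)$.

We use two elementary facts. First, $|\ln(a/b)|\le|a-b|/\min\{a,b\}$. Second, a smooth function of $(u,v)\in[0,1]^2$ whose second partial derivatives are all non-positive defines a submodular function of $S$. In particular, $c_s$ is submodular, and its maximum is $c_s(O_s)=1$.

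### 4.1 Beating a Random Set

**Theorem 4.1.** *Let $\mathcal D$ be $\sigma$-regular, $0<\gamma\le3/4$ and $n\ge200/\gamma^2$. Every $(1/4+\gamma)$-approximation algorithm makes at least $c\gamma^3\sigma^2n^2$ noisy queries, even when $f(\emptyset)=0$ is promised.*

*Proof.* Let $\omega=\gamma/2$ and
$$f_s(S)=c_s(S)+\omega\,\mathbf 1[S\ne\emptyset].$$
This function is non-negative and submodular, with maximum $1+\omega$.

To check (3), assume $\rho>0$, since otherwise the left side is zero. Flipping a split pair changes $f_s(S)$ by at most $2/h\le\omega$. Both values are at least $\omega$, so $f_{s^j}(S)\ge f_s(S)/2$. Hence the left side of (3) is at most $16\rho/(hf_s(S)^2)$. There are two cases.

* If $|m|\le\rho/4$, then $c_s\ge\zeta-|m|/2\ge\rho/8$. So $f_s^2\ge4c_s\omega\ge\rho\omega/2$, and $\rho/f_s^2\le2/\omega$.
* If $|m|>\rho/4$, then $\rho\le16Q_s$, and $\rho/f_s^2\le16Q_s/\omega^2$.

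Thus (3) holds with $\kappa_0=64/\gamma$ and $\kappa_1=1024/\gamma^2$.

Suppose that $\tau\le\gamma^3/2048$. Since $h\ge96/\gamma^2$, Theorem 3.3 gives
$$\mathbb EQ_s(\mathrm{ALG})\le\frac{\gamma^2}{16}\,e^{1/2}<\frac{\gamma^2}4.$$
By Claim 3.2,
$$\mathbb Ef_s(\mathrm{ALG})\le\frac14+\omega+\sqrt{\mathbb EQ_s(\mathrm{ALG})}<\frac14+\gamma.$$
This contradicts the approximation guarantee. ∎

### 4.2 Approaching the Ratio $1/2$

**The ratio $1/2-\varepsilon$.** The undirected cut $c_s+c_{-s}=2\zeta+m^2/2$ depends on $s$ only to second order in $m$, so it is slow to learn. However, a random set already achieves ratio $1/2$ on it.

We therefore tilt the function so that an algorithm must learn something about $s$. The tilt has to be especially small near $\emptyset$ and $N$, where there is little noise. Subtracting the *square* of the reverse cut achieves this.

**Theorem 4.2.** *Let $\mathcal D$ be $\sigma$-regular, $0\le\varepsilon\le c$ and $n\ge C$. Every $(1/2-\varepsilon)$-approximation algorithm makes at least $c\,\sigma^2n^2\ln\min\{1/\varepsilon,n\}$ noisy queries, even when $f(\emptyset)=f(N)=0$ is promised.*

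*Proof.* We may assume $n^{-1/2}\le\varepsilon\le1/128$. Indeed, raising $\varepsilon$ to $n^{-1/2}$ weakens the guarantee and changes the claimed bound by at most a factor of two.

Let $\lambda=64\varepsilon\le1/2$ and $\varphi(x)=x-\lambda x^2$. Define
$$f_s=c_s+\varphi(c_{-s})=2\zeta+\frac{m^2}2-\lambda c_{-s}^2.$$

*Submodularity.* As a function of $(u,v)$, the two pure second derivatives of $f_s$ are $-2\lambda v^2$ and $-2\lambda(1-u)^2$. The mixed derivative is $-2+4\lambda v(1-u)$. All three are non-positive.

Since $\varphi(x)\ge x/2$ on $[0,1]$, we have $f_s\ge(c_s+c_{-s})/2\ge\zeta\ge0$. Also $f_s(\emptyset)=f_s(N)=0$ and $f_s(O_s)=1$.

*Good sets have overlap.* The function $\varphi$ is increasing on $[0,1]$, and $(1-m)^4\ge1-4m\ge\frac12-8m^2$. By Claim 3.2,
$$f_s\le\frac{(1+m)^2}4+\varphi\Big(\frac{(1-m)^2}4\Big)=\frac12+\frac{m^2}2-\frac{\lambda(1-m)^4}{16}\le\frac12-2\varepsilon+Q_s.$$
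So a $(1/2-\varepsilon)$-approximation must have $\mathbb EQ_s(\mathrm{ALG})\ge\varepsilon$.

*Overlap grows slowly.* With $z$ fixed, the derivative of $f_s$ with respect to $m$ is $m+\lambda(1-m)c_{-s}$. For $(u,v)\in[0,1]^2$, its absolute value is at most $|m|+8\lambda\zeta$. Flipping a split pair therefore changes $f_s(S)$ by at most
$$\frac2h\Big(|m|+\frac2h+8\lambda\zeta\Big).$$
Both values are at least $\zeta\ge\rho/4$. If $\rho>0$, then $\rho\ge1/h$, and the left side of (3) is at most
$$\rho h\cdot\frac{12}{h^2}\Big(\frac{16m^2}{\rho^2}+\frac{64}{h^2\rho^2}+64\lambda^2\Big)\le\frac{192\,Q_s+768\,(1/h+\lambda^2)}h.$$
Since $1/h\le3\varepsilon^2$, condition (3) holds with $\kappa_0=O(\varepsilon^2)$ and $\kappa_1=192$. Theorem 3.3 gives
$$\varepsilon\le C\varepsilon^2(1+\tau)e^{192\tau}\le C\varepsilon^2e^{193\tau}.$$
Hence $\tau=\Omega(\ln(1/\varepsilon))$ once $\varepsilon$ is below a suitable constant. ∎

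**The full double greedy guarantee.** For the benchmark $V$ in (1), the dependence on $\varepsilon$ is quadratic.

**Theorem 4.3.** *Let $\mathcal D$ be $\sigma$-regular, $0<\varepsilon\le1/16$ and $n\ge768$. Suppose an algorithm satisfies $\mathbb Ef(\mathrm{ALG})\ge V-\varepsilon M$ for all non-negative submodular $f$, including those with $f(\emptyset)>0$. Then it makes at least $c\,\sigma^2n^2/\varepsilon^2$ noisy queries.*

*Proof.* Let $f_s=\omega+c_s$, where $\omega=\frac1{8\varepsilon}-1\ge\frac1{16\varepsilon}$. Then $V-\varepsilon M=\omega+3/8$. By Claim 3.2, the guarantee forces $\mathbb EQ_s(\mathrm{ALG})\ge1/64$.

Each flip changes $f_s$ by at most $2/h$, so (3) holds with $\kappa_0=4/\omega^2$ and $\kappa_1=0$. Theorem 3.3 gives $1/64\le3/h+4\tau/\omega^2$. Hence $\tau\ge\omega^2/512$. ∎

### 4.3 Robustness

**Theorem 4.4.** *Let $\alpha\ge1/4+2/n$. Every $\beta(\Delta)$-robust $\alpha$-approximation that makes at most $q\ge1$ queries satisfies, for all $\Delta>0$,*
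$$\beta(\Delta)\ge\Big(\alpha-\frac14-\frac2n\Big)\,\Delta\sqrt{\frac n{6\ln(2qn)}}.$$

*Proof.* Let $\mu=\sqrt{2\ln(2qn)/h}$. Consider the oracle that answers $\zeta$ when $|m|\le\mu$, and $c_s$ otherwise. By Claim 3.2, it is $\mu$-approximate for $c_s$. Scale both the function and the oracle by $\Delta/\mu$.

Fix the algorithm's random bits, and run it on the reference oracle $(\Delta/\mu)\zeta$, which does not depend on $s$. For uniform $s$, Hoeffding's inequality shows that some query of this run has $|m|>\mu$ with probability at most $2qe^{-\mu^2h/2}=1/n$. Otherwise, the actual run coincides with the reference run.

The reference output $S_0$ satisfies $\mathbb Ec_s(S_0)\le1/4+1/(4h)$. Since $h\ge n/3$, the actual output has expected value at most $(1/4+2/n)\Delta/\mu$. The optimum is $\Delta/\mu$, and the bound follows. ∎

The unconstrained problem is the special case of the free matroid, and $1/e>1/4$. So Theorems 4.1 and 4.4 also limit improvements to the non-monotone matroid results of [3].

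## 5 Upper Bounds

**Theorem 5.1.** *Suppose $\mathcal D$ satisfies (2) with known $\Lambda$. There is a constant $C_\Lambda$ such that, for $C_\Lambda\ln n/n\le\varepsilon\le1/2$, a polynomial-time algorithm makes $O(\Lambda n^2/\varepsilon^2)$ noisy queries and satisfies*
$$\Pr\big[f(\mathrm{ALG})\ge V-\varepsilon M\big]\ge1-e^{-\varepsilon n}.$$
*In particular, $\mathbb Ef(\mathrm{ALG})\ge V-2\varepsilon M$.*

**Theorem 5.2.** *For $0<\theta\le1/4$, an algorithm making $O(n^2/\theta^2)$ queries to a $\Delta$-approximate oracle satisfies*
$$\mathbb Ef(\mathrm{ALG})\ge V-5\theta M-16\sqrt n\,\Delta.$$
*There is also an $18\sqrt n\,\Delta$-robust $1/2$-approximation that makes $O(n^5)$ queries. Neither algorithm needs to know $\Delta$.*

### 5.1 An Ascent Direction and a Surrogate Function

Fix $\theta\in(0,1/4]$. Let $K=[1/4,3/4]^N$ and $p^*=\frac14\mathbf 1+\frac12\mathbf 1_{O^*}$. For $p\in K$, put $x^0(t)=tp$ and $x^1(t)=(1-t)\mathbf 1+tp$. Define
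$$g_i(p)=\int_\theta^1\Big[(1-p_i)\,\partial_iF(x^0(t))+p_i\,\partial_iF(x^1(t))\Big]dt.$$

The case $\theta=0$ of the next lemma follows from Ene and Nguyen [6, Lemma 3.1]. We start the integral at $\theta$ so that all queries have high entropy. Appendix B contains the proof.

**Lemma 5.3.** *For all $p\in K$, we have $F(p)\ge V-2\theta M-\langle g(p),p^*-p\rangle$.*

One value of $f$ suffices to estimate the whole vector $g(p)$, in the spirit of one-point gradient estimation [8]. A *probe at $p$* is a pair $(R,U)$ generated as follows.

1. Draw $t\in[\theta,1]$ with density $1/(A\sqrt t)$, where $A=2(1-\sqrt\theta)$.
2. Let $(x,w)$ be $(x^0(t),\mathbf 1-p)$ or $(x^1(t),p)$, with equal probability.
3. Draw $R\sim x$ and set
$$U_i=2A\sqrt t\;w_i\,\frac{\mathbf 1[i\in R]-x_i}{x_i(1-x_i)}.$$

**Lemma 5.4.** *A probe at $p\in K$ satisfies $\mathbb E[f(R)U]=g(p)$, and*
$$\mathbb E\|U\|^2\le48n,\qquad \mathbb E\langle U,p^*-p\rangle^2\le12n,\qquad \|U\|_\infty\le16/\sqrt\theta.$$

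*Proof.* Given $x$, we have $\mathbb E[f(R)(\mathbf 1[i\in R]-x_i)]=x_i(1-x_i)\partial_iF(x)$. This gives the identity.

In both cases, $x_i(1-x_i)\ge t\,p_i(1-p_i)$. Also $w_i^2\le3p_i(1-p_i)$ and $w_i\le4p_i(1-p_i)$. So, given $(t,x,w)$, the coordinates $U_i$ are independent and centered, with variance at most $48$ and absolute value at most $16/\sqrt t$. The bounds follow because $\|p^*-p\|_\infty\le1/2$. ∎

For a high-probability guarantee, we must also recognize a good set. The comparison surrogate used in [3, 12] deletes a random element, and it can overestimate a non-monotone function. We use three terms instead. Let $H$ contain each element independently with probability $\theta$, and define
$$\underline f(S)=\mathbb E_Hf(S\cup H)+\mathbb E_Hf(S\setminus H)-\mathbb E_Hf(S\,\triangle\,H). \tag{4}$$

**Lemma 5.5 (Surrogate lemma).** *Every set $S$ satisfies $\underline f(S)\le f(S)$. Every $p\in K$ satisfies $\mathbb E_{S\sim p}\underline f(S)\ge F(p)-8\theta M$.*

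*Proof.* The sets $S$ and $S\triangle H$ have union $S\cup H$ and intersection $S\setminus H$. The first claim is therefore submodularity.

For the second, let $p'=p+\theta(\mathbf 1-2p)\in K$. The expectation equals
$$F((1-\theta)p+\theta\mathbf 1)+F((1-\theta)p)-F(p').$$
By Lemma A.2, each of the first two terms is at least $F(p)-2\theta M$. Since $\|p-p'\|_\infty\le\theta/2$, we can write $p=(1-2\theta)p'+2\theta x$ with $x\in[0,1]^N$. The same lemma then gives $F(p')\le F(p)+4\theta M$. ∎

### 5.2 The Algorithm

The algorithm runs projected gradient ascent [17] with probes, and then rounds using $\underline f$. We write $\Pi_K$ for Euclidean projection onto $K$.

> **Algorithm 1.** *Parameters:* $\theta$ and $\Lambda$. Let $\ell=\lceil4\Lambda n/\theta^2\rceil$ and $T=\lceil104\Lambda n^2/\theta^2\rceil$.
>
> 1. Let $\hat M$ be the average answer on $\ell$ uniformly random sets. If $\hat M\le0$, return $\emptyset$. Set $\eta=\theta/(384\Lambda n\hat M)$ and $p^1=\frac12\mathbf 1$.
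> 2. For $k=1,\dots,T$: draw a probe $(R_k,U_k)$ at $p^k$, obtain the answer $Y_k$ for $R_k$, and set $p^{k+1}=\Pi_K(p^k+\eta Y_kU_k)$.
> 3. Draw $120n$ independent candidates, each by choosing $k\in[T]$ uniformly and then $S\sim p^k$. Keep those with $n/8\le|S|\le7n/8$.
> 4. For each kept candidate, estimate each term of (4) by an average of $\ell$ answers. Return the candidate with the largest estimate of $\underline f$, or $\emptyset$ if none was kept.

Let $\mathbb E_k$ denote expectation given everything before iteration $k$ of step 2. Define $Z_k=Y_k\langle U_k,p^*-p^{k+1}\rangle$. The next lemma covers both random and adversarial errors.

**Lemma 5.6.** *Suppose $0<M/8\le\hat M\le2M$, and suppose that in every iteration*
$$\mathbb E_k[Y_k\mid R_k,U_k]=f(R_k)+e_k,\qquad \mathbb E_ke_k^2\le\Delta^2,\qquad \mathbb E_k[Y_k^2\mid R_k,U_k]\le\Lambda M^2.$$
*Then*
$$\frac1T\sum_kF(p^k)\ge V-4\theta M-4\sqrt n\,\Delta-\frac1T\sum_k(\mathbb E_kZ_k-Z_k).$$

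*Proof.* The optimality condition for the projection gives
$$\eta Z_k\le\langle p^{k+1}-p^k,\,p^*-p^{k+1}\rangle\le\tfrac12\|p^*-p^k\|^2-\tfrac12\|p^*-p^{k+1}\|^2.$$
Summing and using $\|p^*-p^1\|^2=n/16$, we get
$$\frac1T\sum_kZ_k\le\frac n{32\eta T}\le\theta M.$$
Since projection does not increase distances,
$$\big|Z_k-Y_k\langle U_k,p^*-p^k\rangle\big|\le\eta Y_k^2\|U_k\|^2. \tag{5}$$
Lemma 5.4 and Cauchy–Schwarz now give
$$\mathbb E_kZ_k\ge\langle g(p^k),p^*-p^k\rangle-\sqrt{12n}\,\Delta-48\Lambda\eta nM^2.$$
We have $48\Lambda\eta nM^2\le\theta M$. By Lemma 5.3,
$$F(p^k)\ge V-3\theta M-4\sqrt n\,\Delta-\mathbb E_kZ_k.$$
Averaging over $k$ proves the lemma. ∎

### 5.3 Proof of Theorem 5.1

Run Algorithm 1 with $\theta=\varepsilon/30\le1/60$, with one extra rule: *if a set has been queried before, use $0$ as its answer*. The case $M=0$ is trivial and the algorithm is scale-invariant, so assume $M=1$.

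**Persistence.** Given the history and the next query $R$, the answer is distributed as $\xi f(R)\mathbf 1[R\text{ is new}]$, with an independent $\xi\sim\mathcal D$.

Every query is drawn from a distribution that gives each set probability at most $e^{-\theta n/8}$. In steps 1 and 2, this holds because all inclusion probabilities lie in $[\theta/4,1-\theta/4]$. In step 4, it holds because $H$ randomizes at least $n/8$ coordinates.

The total number of queries is $q=O(\Lambda n^2/\theta^2)$. For large $C_\Lambda$, the hypothesis forces $n$ to be large and $\theta\ge1/n$. It also ensures that, given any history, the next query is a repeat with probability at most
$$qe^{-\theta n/8}\le\theta^2/n. \tag{6}$$

**The averages.** Consider one of the at most $360n+1$ averages in steps 1 and 4. By (6), each answer has conditional bias at most $\theta$. Apply Lemma A.3 with $L=B=\Lambda$, using (2). The average is within $2\theta$ of its target, except with probability $2e^{-2n}$.

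Lemma A.2 gives $F(\frac12\mathbf 1)\ge1/4$. So when the first average is accurate, $\hat M\in[1/8,2]$, and hence $\eta\le\theta/(48n)$.

**The ascent.** By (2) and (6), Lemma 5.6 applies with $\Delta=\theta/\sqrt n$. Lemma 5.4 gives $|Z_k|\le8n\xi/\sqrt\theta$. Set $L=8\Lambda n/\sqrt\theta$. Then (2), (5) and Lemma 5.4 yield
$$\mathbb E_k\big[Z_k^2e^{|Z_k|/L}\big]\le2\Lambda\Big(12n+\eta^2\cdot48n\cdot\frac{256n}\theta\Big)\le26\Lambda n.$$
Apply Lemma A.3 with $B=26\Lambda n$, noting that $\theta\le B/L$. The last term in Lemma 5.6 has absolute value at most $\theta$, except with probability $2e^{-2n}$. In that case,
$$\frac1T\sum_kF(p^k)\ge V-9\theta.$$

**The rounding.** Condition on iterates satisfying this bound. By Lemma 5.5, each candidate has $\mathbb E\underline f(S)\ge V-17\theta$ and $\underline f(S)\le1$. Since $1-V+18\theta\le1$, Markov's inequality for $1-\underline f(S)$ gives
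$$\Pr\big[\underline f(S)\ge V-18\theta\big]\ge\theta.$$
By Hoeffding's inequality, a candidate is discarded with probability at most $2e^{-n/32}\le\theta/2$. So some kept candidate has $\underline f(S)\ge V-18\theta$, except with probability $(1-\theta/2)^{120n}\le e^{-2\varepsilon n}$.

When all averages are accurate, each estimate of $\underline f$ has error at most $6\theta$. Therefore
$$f(\mathrm{ALG})\ge\underline f(\mathrm{ALG})\ge V-30\theta=V-\varepsilon.$$
The total failure probability is at most $e^{-2\varepsilon n}+(720n+4)e^{-2n}\le e^{-\varepsilon n}$. The bound in expectation follows from $e^{-\varepsilon n}\le\varepsilon$. ∎

### 5.4 Proof of Theorem 5.2

Run steps 1 and 2 on $\hat f$ with $\Lambda=4$. Return $S\sim p^k$ for a uniformly random $k\in[T]$.

The first claim is trivial if $\Delta\ge M/16$, so assume otherwise. Then $|\hat f|\le2M$. Since $\ell\ge64/\theta$, Chebyshev's inequality shows that, with probability at least $1-\theta$, the average of the true values in step 1 is within $M/16$ of $F(\frac12\mathbf 1)$. In that case, $\hat M\in[M/8,2M]$.

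Lemma 5.6 then applies, and its last term has mean zero. Failure of step 1 costs at most another $\theta M$. This proves the first claim.

For the second claim, we use a standard enumeration step. For each $i\in N$, run the algorithm above on $f_i(S)=f(S\cup\{i\})$, over the ground set $N\setminus\{i\}$, with $\theta=1/(20n)$. Let $S_i$ be the result. Among $\emptyset$ and the sets $S_i\cup\{i\}$, return the one with the largest value of $\hat f$. This selection loses at most $2\Delta$.

If $O^*=\emptyset$, we are done. Otherwise, subadditivity gives an $i\in O^*$ with $f(\{i\})\ge M/n$. Then $f_i$ has maximum $M$, and its benchmark (1) is at least $M/2+M/(4n)$. Since $5\theta=1/(4n)$, the first claim gives
$$\mathbb Ef(S_i\cup\{i\})\ge M/2-16\sqrt n\,\Delta.$$
The total loss is at most $18\sqrt n\,\Delta$, and the $n$ runs use $O(n^5)$ queries. ∎

## 6 Conclusion and Future Work

For regular sub-exponential noise, unconstrained submodular maximization has a threshold at $n^2$ queries. Below that order, a random set is asymptotically optimal. At that order, every fixed ratio below $1/2$ is achievable with high probability.

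Three questions remain. First, the dependence on $\varepsilon$ is settled for the benchmark $V$, but for the plain ratio $1/2-\varepsilon$ our bounds leave a gap between $\log(1/\varepsilon)$ and $1/\varepsilon^2$. Second, the robustness bounds differ by a factor $\sqrt{\log n}$. Third, our query lower bounds do not cover discrete noise distributions, which are not regular.

## A Useful Facts

The following facts are standard. We prove the forms used above.

**Lemma A.1.** *Let $P$ and $P'$ be laws of a finite sequence. Let $P_k$ and $P'_k$ be the conditional laws of its $k$th entry given the earlier entries. Then*
$$d_H^2(P,P')\le2\,\mathbb E_P\sum_kd_H^2(P_k,P'_k)+2\,\mathbb E_{P'}\sum_kd_H^2(P_k,P'_k).$$

*Proof.* Let $\bar P$ have conditional laws $\bar P_k=(P_k+P'_k)/2$. Recall that $d_H^2\le\mathrm{KL}\le\chi^2$. We have
$$\mathrm{KL}(P_k\|\bar P_k)\le\int\frac{(dP_k-dP'_k)^2}{2(dP_k+dP'_k)}\le d_H^2(P_k,P'_k).$$
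The chain rule for KL divergence gives $d_H^2(P,\bar P)\le\mathbb E_P\sum_kd_H^2(P_k,P'_k)$. The same argument applies to $P'$. Finally, $d_H^2(P,P')\le2d_H^2(P,\bar P)+2d_H^2(P',\bar P)$. ∎

**Lemma A.2 (cf. [7]).** *For $x,x'\in[0,1]^N$ and $\lambda\in[0,1]$,*
$$F((1-\lambda)x+\lambda x')\ge(1-\lambda)^2F(x)\ge F(x)-2\lambda M.$$

*Proof.* First move the coordinates that increase, and then those that decrease. Each move covers a $\lambda$ fraction of a segment in the cube on which $F$ is concave and non-negative. Each move therefore keeps at least a $1-\lambda$ fraction of the value. ∎

**Lemma A.3.** *Let $Z_1,\dots,Z_T$ be adapted, with $\mathbb E_k[Z_k^2e^{|Z_k|/L}]\le B$, where $\mathbb E_k$ conditions on the past. For $0<\theta\le B/L$,*
$$\Pr\Big[\Big|\sum_k(Z_k-\mathbb E_kZ_k)\Big|\ge\theta T\Big]\le2e^{-\theta^2T/(2B)}.$$

*Proof.* From $e^x\le1+x+\frac12x^2e^{|x|}$, we get $\mathbb E_ke^{\lambda(Z_k-\mathbb E_kZ_k)}\le e^{\lambda^2B/2}$ for $|\lambda|\le1/L$. Iterate over $k$, and apply Markov's inequality with $\lambda=\pm\theta/B$. ∎

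## B Proof of Lemma 5.3

We follow the argument of Ene and Nguyen [6]. Let
$$a_i=\int_\theta^1\partial_iF(x^0(t))\,dt,\qquad b_i=-\int_\theta^1\partial_iF(x^1(t))\,dt.$$
Then $g_i=(1-p_i)a_i-p_ib_i$. Also $a_i+b_i\ge0$, because $x^0(t)\le x^1(t)$. Integrating along the two segments gives
$$2F(p)-F(x^0(\theta))-F(x^1(\theta))=\sum_i\big(p_ia_i+(1-p_i)b_i\big). \tag{7}$$

The third segment is $x^*(t)=(1-t)\mathbf 1_{O^*}+tp$. It satisfies $x^0(t)\le x^*(t)\le x^1(t)$. Since the gradient is non-increasing,
$$F(x^*(\theta))-F(p)\le\sum_ir_i,\qquad r_i=\begin{cases}(1-p_i)a_i,&i\in O^*,\\ p_ib_i,&i\notin O^*.\end{cases} \tag{8}$$
In both cases, comparing the coefficients of $a_i$ and $b_i$ shows that
$$r_i-\tfrac12\big(p_ia_i+(1-p_i)b_i\big)=2g_i\,(p_i^*-p_i)-2(a_i+b_i)\big(p_i-\tfrac12\big)^2\le2g_i\,(p_i^*-p_i).$$
Subtracting half of (7) from (8) therefore gives
$$F(p)\ge\frac{F(x^*(\theta))}2+\frac{F(x^0(\theta))+F(x^1(\theta))}4-\langle g(p),p^*-p\rangle.$$
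By Lemma A.2, the first two terms sum to at least $(1-\theta)^2V\ge V-2\theta M$. ∎
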